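\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Period-Two Counterexample\\
for Cyclic Steepest Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic steepest descent performs one exact line search every $m$ iterations
and keeps the resulting stepsize in between.  Li and Wang showed that, on
strictly convex quadratics in $n$ variables, the condition $m\ge(n+1)/2$ does
not guarantee $R$-superlinear convergence, even if no component of the
gradient ever vanishes.  Their full-support example has $n=3$ and $m=2$, and
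they verify it by following a nonlinear map on the simplex around a two-cycle.
We give a shorter proof of the complete statement.  We prescribe the stepsizes
in advance, so that the iteration is linear, and observe that both line
searches in a period are exact for the same reason: the second difference of
an affine function is zero.  The same proof gives a period-two orbit in closed
form for every Hessian with at least three distinct eigenvalues.
\end{abstract}

\section{Introduction}

Cyclic steepest descent (CSD) is the gradient method in which each exact
line-search stepsize serves for $m$ updates in a row.  It is one of the
gradient methods with retards of Friedlander, Mart\'inez, Molina, and
Raydan~\cite{fmmr}.  The asymptotic analysis of Dai and
Fletcher~\cite{daifletcher} led to the expectation, recorded in Dai's
survey~\cite{dai}, that CSD converges $R$-superlinearly on strictly convex
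quadratics in $n$ variables once $m\ge(n+1)/2$.  Li and Wang~\cite{liwang}
proved that some initial points violate this expectation.  We reprove their
results, keeping their numbering.

Theorem~\ref{thm:zigzag} and Proposition~\ref{prop:two} say that the balanced
zigzag of steepest descent, which goes back to Akaike~\cite{akaike}, is also a
CSD orbit.  The original proofs of these two statements are already brief, and
we include the statements for completeness.

Our main subject is Theorem~\ref{thm:three}, the full-support counterexample
with $A=\diag(1,2,3)$ and $m=2$.  The only earlier proof known to us is that
of~\cite{liwang}.  It derives the nonlinear map by which a cycle acts on the
normalized squared components of the gradient.  It then computes two such
weight vectors and their means, and checks that the map exchanges them by way
of six identities involving fourth powers in $\mathbb{Q}(\sqrt2)$.  We replace
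these steps by one product of a diagonal matrix with a vector and the identity
\[
  (1-\alpha)-2(1-2\alpha)+(1-3\alpha)=0.
\]
The identity holds for every $\alpha$, so it certifies both stepsizes at once,
and no Rayleigh quotient or weight vector has to be evaluated.  The argument
also shows that nothing depends on the symmetry of the spectrum $\{1,2,3\}$:
Proposition~\ref{prop:three} applies it to any three distinct eigenvalues.

Several ingredients come from earlier work.  The examples are due to Li and
Wang.  So are the scalar products that we collect in the matrix
identity~\eqref{eq:reflection}, and the deduction of the factor $1/49$ from
them.  That an exact line search makes consecutive gradients orthogonal is a
textbook fact.  The auxiliary vector $h$ in our proof is known in another
setting, as a worst-case initial residual for two conjugate gradient steps.
Such residuals are obtained from an equioscillating polynomial; see
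Greenbaum~\cite{greenbaum} and Liesen and Tich\'y~\cite{liesentichy}.  The
alternation of restarted conjugate gradients between two directions was
studied by Forsythe~\cite{forsythe}.  What we add is the observation that the
Li--Wang orbit passes through such a vector in the middle of each cycle, and
that this makes all of its line searches exact.

An earlier periodic CSD orbit, in five dimensions, is due to Dai, Hager,
Schittkowski, and Zhang~\cite[Section~3.3]{dhsz}.  On the positive side, Li and
Wang~\cite{liwangtwo} determine the behavior of every orbit when the Hessian
has two distinct eigenvalues.  A preprint of Gu~\cite[Theorem~2.1]{gu} gives
doubly exponential convergence from almost every initial point when there are
fewer than $2m$ distinct eigenvalues.  The proofs below do not depend on any
cited result.

Section~\ref{sec:csd} sets up the notation and the orthogonality test.
Section~\ref{sec:examples} applies the test to the counterexamples, and
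Section~\ref{sec:conclusions} explains how they are related.

\section{Cyclic Steepest Descent}
\label{sec:csd}

We minimize $q(x)=\frac12x^{\trans}Ax-c^{\trans}x$ over $\R^n$, with $A$
symmetric positive definite.  The error and the gradient at $x_k$ are
$e_k=x_k-A^{-1}c$ and $g_k=Ae_k$.  A gradient iteration with stepsizes
$\alpha_k$ satisfies
\begin{equation}\label{eq:update}
  x_{k+1}=x_k-\alpha_kg_k,\qquad g_{k+1}=(I-\alpha_kA)g_k.
\end{equation}
CSD with cycle length $m\ge1$ stops at a zero gradient and otherwise takes
\begin{equation}\label{eq:csd}
  \alpha_{m\ell}=\dots=\alpha_{m\ell+m-1}
  =\frac{g_{m\ell}^{\trans}g_{m\ell}}{g_{m\ell}^{\trans}Ag_{m\ell}},
  \qquad \ell=0,1,\ldots.
\end{equation}

\begin{lemma}[Orthogonality test]\label{lem:test}
Run~\eqref{eq:update} with prescribed stepsizes such that
$\alpha_{m\ell}=\dots=\alpha_{m\ell+m-1}$ for all $\ell$.  If no $g_k$ is zero
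and $g_{m\ell}^{\trans}g_{m\ell+1}=0$ for all $\ell$, then $\{x_k\}$ is the
CSD orbit of $x_0$.
\end{lemma}

\begin{proof}
Since $g_k^{\trans}g_{k+1}=g_k^{\trans}g_k-\alpha_kg_k^{\trans}Ag_k$,
orthogonality at $k=m\ell$ gives~\eqref{eq:csd}.
\end{proof}

The root factor of a null sequence $\{z_k\}$ is $\limsup_k\norm{z_k}^{1/k}$.
Convergence is called $R$-superlinear when this number is zero and $R$-linear
when it belongs to $(0,1)$~\cite[Chapter~9]{ortega}.  Suppose that no $z_k$ is
zero and that $\norm{z_{k+s}}=\theta\norm{z_k}$ for all $k$, where $s\ge1$ and
$0<\theta<1$.  Then $\theta^{-k/s}\norm{z_k}$ is positive and periodic, so the
root factor is $\theta^{1/s}$.  All rate statements below follow from this
remark.

\section{Exact Counterexamples}
\label{sec:examples}

\subsection{The Balanced Zigzag}

\begin{theorem}[Planar counterexample; Li and Wang]\label{thm:zigzag}
Take $n=m=2$, $A=\diag(1,3)$, $c=0$, and $x_0=(1,1/3)^{\trans}$.  Then CSD
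never stops, all of its stepsizes equal $1/2$, and
\[
  g_k=2^{-k}\bigl(1,(-1)^k\bigr)^{\trans},\qquad
  x_k=e_k=2^{-k}\bigl(1,(-1)^k/3\bigr)^{\trans}.
\]
Each update thus halves $\norm{e_k}$, and the convergence is not
$R$-superlinear, although $m=\lceil(n+1)/2\rceil$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:zigzag}]
Prescribe $\alpha_k=1/2$.  The formulas hold because $g_0=(1,1)^{\trans}$ and
$I-A/2=\frac12\diag(1,-1)$.  Consecutive gradients are nonzero and orthogonal,
so Lemma~\ref{lem:test} applies.
\end{proof}

Neither the eigenvalues nor the cycle length matter here.

\begin{proposition}[Two eigendirections; Li and Wang]\label{prop:two}
Let $u,v$ be orthonormal eigenvectors of $A$ for eigenvalues $a<b$, and put
$\rho=(b-a)/(b+a)$.  Suppose that $g_0=t(u+\sigma v)$ with $t\ne0$ and
$\sigma=\pm1$.  Then, for every $m\ge1$, all CSD stepsizes equal $2/(a+b)$ and
\[
  g_k=t\rho^k\bigl(u+(-1)^k\sigma v\bigr),\qquad
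  e_k=t\rho^k\bigl(a^{-1}u+(-1)^k\sigma b^{-1}v\bigr).
\]
Each update thus multiplies $\norm{g_k}$ and $\norm{e_k}$ by $\rho$, and none
of $\{g_k\}$, $\{e_k\}$, $\{g_{m\ell}\}$, $\{e_{m\ell}\}$ converges
$R$-superlinearly.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Prescribe $\alpha_k=2/(a+b)$.  Then $I-\alpha_kA$ sends $u$ to $\rho u$ and
$v$ to $-\rho v$, which gives the formulas.  Lemma~\ref{lem:test} applies
because $(u+v)^{\trans}(u-v)=0$.
\end{proof}

\subsection{The Full-Support Period-Two Orbit}

\begin{theorem}[Full-support counterexample; Li and Wang]\label{thm:three}
Take $n=3$, $m=2$, $A=\diag(1,2,3)$, $c=0$, and $x_0=A^{-1}g_0$, where
\[
  g_0=\Bigl(\frac{2+\sqrt2}{4},\ \frac12,\ \frac{2-\sqrt2}{4}\Bigr)^{\trans}.
\]
Put $\mu_\pm=2\pm\sqrt2/2$ and $\alpha_\pm=1/\mu_\pm$.  The CSD orbit has the
following properties.
\begin{enumerate}
\item[(i)] Its stepsizes repeat the block
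  $\alpha_-,\alpha_-,\alpha_+,\alpha_+$.
\item[(ii)] For all $k\ge0$, $g_{k+4}=g_k/49$ and $e_{k+4}=e_k/49$.  Hence the
  convergence is $R$-linear with root factor $1/\sqrt7$, and is not
  $R$-superlinear.
\item[(iii)] Neither $\mu_-$ nor $\mu_+$ is an eigenvalue of $A$, and no
  component of any $g_k$ is zero.  In particular, the method never stops.
\item[(iv)] The weight vectors $w_k=(g_{k,i}^2/\norm{g_k}^2)_{i=1}^3$, taken
  at $k=0,2,4,\ldots$, alternate between two different interior points of the
  simplex.  The orbit is not a two-dimensional balanced zigzag.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Run~\eqref{eq:update} with the stepsizes prescribed in~(i).  Write
$M_\pm=I-\alpha_\pm A$ and $S=\diag(1,-1,1)$.  These matrices are diagonal,
and $\mu_-\mu_+=7/2$ gives
\begin{equation}\label{eq:reflection}
  M_-M_+=\tfrac27\bigl((A-2I)^2-\tfrac12I\bigr)=\tfrac17S.
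\end{equation}
Any four successive updates therefore multiply the gradient by
$(S/7)^2=I/49$, and neither $M_-$ nor $M_+$ has a zero on its diagonal.  So
the prescribed iteration satisfies (ii) and~(iii).

By Lemma~\ref{lem:test} and~(ii), this iteration is CSD provided that
$g_0^{\trans}g_1=g_2^{\trans}g_3=0$.  Let
$h=\frac12\mu_+(1,\sqrt2,-1)^{\trans}$.  Since
$\mu_+M_+=\frac12\diag(\sqrt2+2,\sqrt2,\sqrt2-2)$, we have $M_+h=g_0$, and
then~\eqref{eq:reflection} yields
\begin{equation}\label{eq:orbit}
  g_0=M_+h,\qquad g_1=\tfrac17Sh,\qquad
  g_2=\tfrac17M_-Sh,\qquad g_3=\tfrac1{49}h.
\end{equation}
Thus $g_0^{\trans}g_1$ is a multiple of $h^{\trans}SM_+h$, and
$g_2^{\trans}g_3$ is a multiple of $h^{\trans}SM_-h$.  Both are zero, because
for every $\alpha$
\begin{equation}\label{eq:difference}
  h^{\trans}S(I-\alpha A)h
  =h_1^2\bigl[(1-\alpha)-2(1-2\alpha)+(1-3\alpha)\bigr]=0.
\end{equation}
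This proves (i)--(iii) for CSD.

Finally, $w_{k+4}=w_k$ by~(ii), and all weights are positive by~(iii).  The
weights determine the exact stepsize and $\alpha_-\ne\alpha_+$, so
$w_0\ne w_2$.  A balanced zigzag has constant weights, and (iv) follows.
\end{proof}

The particular spectrum entered only through \eqref{eq:reflection}
and~\eqref{eq:difference}.  Both identities have counterparts for any three
distinct eigenvalues.

\begin{proposition}[Three eigendirections]\label{prop:three}
Let $u_1,u_2,u_3$ be orthonormal eigenvectors of $A$ for eigenvalues
$\lambda_1<\lambda_2<\lambda_3$, and put
\begin{gather*}
  \delta=\tfrac12(\lambda_2-\lambda_1)(\lambda_3-\lambda_2),\qquad
  r=\frac{\delta}{\lambda_1\lambda_3+\delta}\in(0,1),\\
  h=\sqrt{\lambda_3-\lambda_2}\,u_1+\sqrt{\lambda_3-\lambda_1}\,u_2
    -\sqrt{\lambda_2-\lambda_1}\,u_3.
\end{gather*}
The polynomial $p(t)=(t-\lambda_1)(t-\lambda_3)+\delta$ has zeros
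$\mu_-\in(\lambda_1,\lambda_2)$ and $\mu_+\in(\lambda_2,\lambda_3)$.  Set
$\alpha_\pm=1/\mu_\pm$, and start CSD with $m=2$ from $g_0=(I-\alpha_+A)h$.
Then the stepsizes repeat the block $\alpha_-,\alpha_-,\alpha_+,\alpha_+$,
every $g_k$ has a nonzero component along each of $u_1,u_2,u_3$, and
\[
  g_{k+4}=r^2g_k,\qquad e_{k+4}=r^2e_k\qquad(k\ge0).
\]
Hence the convergence is $R$-linear with root factor $\sqrt r$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Restrict $A$ to the invariant subspace with basis $u_1,u_2,u_3$, define
$M_\pm$ and $S$ as before, and prescribe the stated stepsizes.  The values of
$p$ at $\lambda_1,\lambda_2,\lambda_3$ are $\delta,-\delta,\delta$.  This
locates its zeros and shows that
\[
  M_-M_+=p(A)/p(0)=rS.
\]
So $g_{k+4}=r^2g_k$, no component vanishes, and
$(g_0,g_1,g_2,g_3)=(M_+h,\,rSh,\,rM_-Sh,\,r^2h)$.  For every $\alpha$, the
number $h^{\trans}S(I-\alpha A)h$ equals
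\[
  (\lambda_3-\lambda_2)(1-\alpha\lambda_1)
  -(\lambda_3-\lambda_1)(1-\alpha\lambda_2)
  +(\lambda_2-\lambda_1)(1-\alpha\lambda_3)=0.
\]
Hence $g_0^{\trans}g_1=g_2^{\trans}g_3=0$, and Lemma~\ref{lem:test} applies.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The two counterexamples of Li and Wang have a common mechanism.  In the planar
example, one update is a scaled reflection that carries the gradient to an
orthogonal direction.  In the three-dimensional example, the two updates on
either side of a cycle boundary do this together: by \eqref{eq:orbit}
and~\eqref{eq:difference}, the mid-cycle gradients $g_1,g_3,g_5,\ldots$
alternate between the orthogonal directions $Sh$ and $h$.

From the middle of a cycle, the exactness of both line searches is the single
fact that a second divided difference annihilates affine functions.  For
$m=2$, linearly convergent orbits of period two therefore occur whenever the
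Hessian has at least three distinct eigenvalues.

\end{document}
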